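# The Sample Complexity of Buffered Probability Minimization in Support Vector Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft margin support vector classification is equivalent to minimizing an empirical Buffered Probability of Exceedance (bPOE), through a formulation called the EC-SVM. We determine how well the true bPOE can be minimized from $N$ examples. The data lie in the unit ball of a Hilbert space, the classifier has no intercept, and the margin threshold is $C\in(0,1/4]$. The learner is evaluated at threshold $C-\delta$ and must match the larger of the optimal bPOE at $C$ and a floor $\varepsilon\le 1/16$. For $\delta\le C/2$, we prove that the minimax sample complexity is $\Theta(\varepsilon^{-1}C^{-1/2}\delta^{-3/2})$. The optimal slack therefore has order $N^{-2/3}$. We also find the sample complexity when a relative error of at most one is allowed in the probability. The EC-SVM with parameter $C$ is polynomially suboptimal: it needs slack of order at least $N^{-1/2}$ even to come within a factor of two. Lowering its parameter by $\delta/8$ gives the rate $N^{-2/3}$ when the optimal bPOE is bounded away from zero and is at most $1/2$. Finally, with a bounded intercept, or with a threshold in the non-convex range $[-1/4,0)$, the optimal slack has order $N^{-1/2}$.

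**Keywords:** Support Vector Machines, Buffered Probability of Exceedance, Conditional Value-at-Risk, Minimax Lower Bounds, Sample Complexity

## 1. Introduction

Soft margin support vector machines have two interpretations in terms of risk. Takeda and Sugiyama (2008) showed that the extended ν-SVM fixes a probability level and minimizes a superquantile. Norton, Mafusalov, and Uryasev (2017) introduced the EC-SVM, which fixes a threshold and minimizes the inverse of the superquantile, bPOE. They proved that the two formulations generate the same hyperplanes, and that the convex EC-SVM generates those of the C-SVM.

This raises a statistical question: how close can a learner come to the optimal bPOE of the underlying distribution? Theorem 5 of Norton et al. (2017) bounds the true bPOE of an SVM classifier by its empirical bPOE plus a term of order $N^{-1/2}$, whose coefficient depends on the sample. It covers the convex case without intercept, and it makes no comparison with the best classifier.

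In this paper, we answer the question up to absolute constants for the Euclidean norm. No distribution-free guarantee is possible at the original threshold $C$, so we evaluate the learner at a slightly smaller threshold $C-\delta$. The table shows the slack $\delta$ needed to match the optimal bPOE, with the threshold and a probability floor held fixed in the ranges given in the abstract.

| Setting | Learner | Slack |
|---|---|---|
| $C>0$, no intercept | best possible (Theorem 1) | $\Theta(N^{-2/3})$ |
| $C>0$, no intercept | EC-SVM at $C$ (Theorem 2) | $\Omega(N^{-1/2})$ |
| as above, optimal bPOE fixed in $(0,1/2]$ | EC-SVM at $C-\delta/8$ (Theorem 3) | $O(N^{-2/3})$ |
| $C>0$, bounded intercept | best possible (Theorem 4) | $\Theta(N^{-1/2})$ |
| $C<0$, no intercept | best possible (Theorem 4) | $\Theta(N^{-1/2})$ |

Our main result is the first row. A learner who is told the optimal probability level needs only slack $O(1/N)$. Thus, fixing the threshold and fixing the level give equivalent optimization problems but learning problems of different difficulty.

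Earlier statistical work treats related questions. Mafusalov, Shapiro, and Uryasev (2018) study the asymptotics of empirical bPOE for a fixed distribution. Soma and Yoshida (2020), Lee, Park, and Shin (2020), and Levy et al. (2020) give bounds of order $N^{-1/2}$ for superquantiles at a known level. Bounds of that kind lead to slack $N^{-1/2}$ in our problem. For separable data, Bhattacharjee, Jha, and Chaudhuri (2021) show that attaining a prescribed margin has a dimension-dependent cost, which slack removes. The sharp margin bounds of Hanneke and Kontorovich (2021) and Larsen and Schalburg (2025) concern misclassification rate. In other stochastic programs, Yang and Yuan (2026) separate the rates for estimating the optimal value and for choosing a decision, and Jiang and Pananjady (2026) show that sample average approximation can be suboptimal. To our knowledge, the exponent $2/3$ for bPOE and the suboptimality of the EC-SVM are new.

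Section 2 reviews bPOE and the two SVM formulations. Section 3 states the main result and proves its lower bound, and Section 4 proves its upper bound. Section 5 studies the EC-SVM itself. Section 6 treats intercepts and negative thresholds. Two auxiliary lemmas are proved in the appendices.

## 2. Superquantiles, bPOE, and the EC-SVM

In this section, we fix notation and collect the deterministic facts we need. Features $X$ lie in the unit ball of a separable Hilbert space, so bounded kernels are included. Labels are $y\in\{-1,1\}$, and $Z=yX$. A hat denotes a quantity computed from the empirical distribution $P_N$ of $N$ independent examples. The letters $K$ and $k$ denote sufficiently large and sufficiently small positive absolute constants.

### 2.1 Tail Means and bPOE

Let $m$ be a bounded random margin with quantile function $Q$. For $p\in(0,1]$, its lower tail mean is

$$M(p)=\frac1p\int_0^pQ=\max_r\Big\{r-\frac{E[r-m]^+}{p}\Big\}=\min_{0\le\varphi\le1,\;E\varphi=p}\frac{E\varphi m}{p}.\tag{1}$$

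Thus $-M(p)$ is the $(1-p)$-superquantile of the loss $-m$; see Rockafellar and Uryasev (2002). The maximizers $r$ are the $p$-quantiles of $m$. A minimizing $\varphi$ equals one on $\{m<r\}$ and zero on $\{m>r\}$.

The upper bPOE of the loss at $-C$ is (Norton et al., 2017, Definition 1 and Proposition 1)

$$B(C)=\inf_{a\ge0}E[1+a(C-m)]^+=\max\{p\in(0,1]:M(p)\le C\},\tag{2}$$

with $\max\emptyset=0$. Since $M$ is continuous and nondecreasing, we have the following.

**Property 1** *Let $p\in(0,1)$. If $M(p)>C$, then $B(C)<p$. If $B(C)\le p$, then $M(p)\ge C$. Also, $B(C)\ge P(m\le C)$.*

### 2.2 The EC-SVM and the ν-SVM

Write $M_v$ and $B_v$ when $m=\langle v,Z\rangle$, and let $B^*(C)=\inf_{\|w\|=1}B_w(C)$. The EC-SVM without intercept is

$$\inf_u\ \frac1N\sum_{i=1}^N\big[1+C\|u\|-\langle u,Z_i\rangle\big]^+.\tag{3}$$

By (2), its value is $\hat B^*(C)$. Its output is the direction $u/\|u\|$ of a minimizer.

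Following Crisp and Burges (2000), consider the reduced convex hull

$$R_p=\{E\varphi Z/p:\ 0\le\varphi\le1,\ E\varphi=p\}.$$

It is closed and convex, and $M_v(p)=\min_{x\in R_p}\langle v,x\rangle$. Let $v_p$ be its point of least norm, and define

$$\mu(p)=\|v_p\|,\qquad J_p(v)=\tfrac12\|v\|^2-M_v(p),\qquad \mathcal E_p(v)=J_p(v)+\tfrac12\mu(p)^2.$$

Up to scaling, minimizing $\hat J_\nu$ is the ν-SVM of Schölkopf et al. (2000) without intercept.

**Property 2** *The following hold for every distribution, including $P_N$.*

*(a) For unit $w$, we have $M_w(p)\le\mu(p)$. When $\mu(p)>0$, equality holds exactly for $w=v_p/\mu(p)$. The function $\mu$ is continuous and nondecreasing, and $B^*(C)=\max\{p:\mu(p)\le C\}$ for $C>0$.*

*(b) We have $\mathcal E_p(v_p)=0$ and $\|v-v_p\|^2\le2\mathcal E_p(v)$. If $2\mathcal E_p(v)<\mu(p)^2$, then $v\ne0$ and*
$$M_{v/\|v\|}(p)\ge\sqrt{\mu(p)^2-2\mathcal E_p(v)}.$$

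*(c) The function $J_p-J_q$ is Lipschitz with constant $2|p-q|/\max\{p,q\}$.*

**Proof** For $p<q$, the difference $M_v(q)-M_v(p)$ is $1-p/q$ times the difference between the averages of the quantile function over $[p,q]$ and over $[0,p]$. Every quantile is 1-Lipschitz in $v$. This proves (c), and shows that the functions $M_w$ with $\|w\|\le1$ are equicontinuous.

By the projection theorem, $M_{v_p}(p)=\mu(p)^2$. Also, $M_v(p)\le\langle v,v_p\rangle$ for all $v$. Hence $\mu(p)=\max_{\|w\|\le1}M_w(p)$, and (a) follows using (2). The same two facts give the first assertions of (b). The last follows from $J_p(aw)\ge-\frac12([M_w(p)]^+)^2$ for $a\ge0$ and unit $w$. ■

## 3. The Sample Complexity of bPOE Minimization

In this section, we define the learning problem, state the main result, and prove its lower bound.

### 3.1 The Learning Problem

Until Section 6, we assume

$$0<C\le\tfrac14,\qquad0<\delta\le\tfrac C2,\qquad0<\varepsilon\le\tfrac1{16},\qquad0\le\gamma\le1.\tag{4}$$

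**Definition 1** *A learner, possibly randomized, maps a sample to a unit vector $\hat w$. It succeeds if*

$$B_{\hat w}(C-\delta)\le(1+\gamma)\max\{B^*(C),\varepsilon\}.\tag{5}$$

*Let $N^*(C,\delta,\varepsilon,\gamma)$ be the least $N$ such that, in every separable Hilbert space, some learner succeeds with probability at least $9/10$ under every distribution.*

**Theorem 1** *Under (4), up to absolute constant factors,*

$$N^*(C,\delta,\varepsilon,\gamma)\asymp\frac1{\varepsilon\delta}\left(\frac1C+\frac1{\gamma+\sqrt{C\delta}}\right).\tag{6}$$

*In particular, $N^*(C,\delta,\varepsilon,0)\asymp\varepsilon^{-1}C^{-1/2}\delta^{-3/2}$.*

The right side of (6) diverges as $\delta\to0$ or $\varepsilon\to0$, even for $\gamma=1$. So neither the slack nor the floor can be removed from (5).

### 3.2 A Lower Bound on Three Points

We use Le Cam's two-point method (see Tsybakov, 2009). Suppose that no output succeeds under both $P_0$ and $P_1$. If a learner succeeds with probability $9/10$ under each, then $P_0^N$ and $P_1^N$ have total variation distance at least $4/5$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ then give

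$$N\ge1/\chi^2(P_1\|P_0).\tag{7}$$

In the construction below, a small change in the mass of a rare point changes the optimal level by a relative amount of order $t$. This turns the optimal hyperplane by an angle of order $\sqrt{\delta/C}$, which costs margin of order $\delta$.

**Proposition 1** *Suppose that $\delta\le C/16$ and $t:=20(\gamma+\sqrt{C\delta})\le1/2$. There are two distributions of $Z$ on the same three points of $\mathbb R^2$, both with $B^*(C)\in[\varepsilon,2\varepsilon]$, such that success with probability $9/10$ under both requires $N\ge1/(128\,\varepsilon\delta t)$.*

**Proof** Put $\Delta=8\delta$, $g=\Delta/t$, and $s=\sqrt{2C\Delta-\Delta^2}$. Then $\Delta\le C/2$, $g\le1/10$, and $s/t\le1/5$. The points

$$z_1=(-1,0),\qquad z_2=(C+g,0),\qquad z_3=(C+g,s/t)$$

lie in the unit ball. Let $P_i$ give them masses $\varepsilon r_i$, $\varepsilon(1-r_i)$, and $1-\varepsilon$, where

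$$r_0=\frac g{1+C+g},\qquad r_1=\frac{1+t}{1-t}\,r_0.$$

The conditional mean of $Z$ on $\{z_1,z_2\}$ is $(C,0)$ under $P_0$ and $(C-2\Delta/(1-t),0)$ under $P_1$.

Let $p_0=\varepsilon$ and $p_1=\varepsilon/(1-t)$. Under $P_i$, take all the mass of $z_1$ and $z_2$, together with mass $p_i-\varepsilon$ of $z_3$. This gives the following points of $R_{p_i}$, both of norm $C$:

$$x_0=(C,0),\qquad x_1=(C-\Delta,s).$$

For $w_i=x_i/C$, we have $\langle w_i,z_1\rangle<\langle w_i,z_2\rangle\le\langle w_i,z_3\rangle$. Hence $M_{w_i}(p_i)=C$, and $M_{w_i}(p)>C$ for $p>p_i$. It follows that $B^*(C)=p_i$ under $P_i$.

Put $\tau=\gamma/(1+\gamma)\le t/20\le1/40$. Adding more mass of $z_3$ shows that $x_i'=(1-\tau)x_i+\tau z_3$ belongs to $R_{(1+\gamma)p_i}$. By Property 1, a unit vector $w$ that succeeds under $P_i$ satisfies $\langle w,x_i'\rangle\ge C-\delta$.

The midpoint of $x_0'$ and $x_1'$ has nonnegative coordinates

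$$C-\Big(\frac{1-\tau}2-\frac\tau t\Big)\Delta\le C-\frac7{16}\Delta,\qquad\Big(\frac{1-\tau}2+\frac\tau t\Big)s\le\frac{11}{20}s.$$

Its squared norm is therefore at most $C^2-0.27\,C\Delta=C^2-2.16\,C\delta<(C-\delta)^2$. So no $w$ succeeds under both distributions. Finally,

$$\chi^2(P_1\|P_0)=\varepsilon\,\frac{r_0}{1-r_0}\cdot\frac{4t^2}{(1-t)^2}\le16\,\varepsilon gt^2=128\,\varepsilon\delta t,$$

and (7) applies. ■

### 3.3 A Lower Bound for Separable Data

The other term in (6) comes from the classical unseen-points argument of Ehrenfeucht et al. (1989).

**Proposition 2** *Under (4), $N^*\ge1/(512\,\varepsilon C\delta)$.*

**Proof** Let $d=\lfloor1/(8C\delta)\rfloor\ge1/(16C\delta)$. Take orthonormal vectors $e_0,\dots,e_d$ and independent uniform signs $\sigma_j$. Give mass $16\varepsilon/d$ to each point $z_j=(C-\delta)e_0+\sigma_je_j/2$, and the remaining mass to $e_0$.

The vector $v=\frac1d\sum_jz_j$ has $\|v\|^2=(C-\delta)^2+1/(4d)$, so $C<\|v\|\le C+\delta$. Its direction has margin $\|v\|>C$ on each $z_j$, and margin at least $(C-\delta)/(C+\delta)\ge1/3>C$ on $e_0$. Thus $B^*(C)=0$.

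If $N\le d/(32\varepsilon)$, each $z_j$ is absent from the sample with probability at least $1/2$. Given its absence, $\sigma_j$ is independent of $\hat w$, so $\langle\hat w,z_j\rangle\le C-\delta$ with probability at least $1/2$. The fraction of indices $j$ satisfying this inequality has mean at least $1/4$. It therefore exceeds $1/8$ with probability at least $1/7$. In that event, $B_{\hat w}(C-\delta)>2\varepsilon$ by Property 1. So the learner fails with probability above $1/10$ for some choice of signs. ■

If the hypotheses of Proposition 1 do not hold, then $1/(\gamma+\sqrt{C\delta})\le10/C$. The two propositions therefore prove the lower bound in Theorem 1.

## 4. An Optimal Learner

In this section, we prove the upper bound in Theorem 1. The learner uses the observation of Norton et al. (2017) that the optimal value of the EC-SVM is a probability level. It keeps this value and passes it to the ν-SVM.

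### 4.1 Two Lemmas

The first lemma controls the optimal value of (3). The required sample size depends on the *product* of the relative error $\kappa$ in the level and the error $h$ in the threshold. We prove it in Appendix A.

**Lemma 1** *Let $c,h>0$, $q\in(0,1)$, and $\kappa\in(0,1/2]$.*

*(a) If $\mu(q)\ge c+h$, then $P\big(\hat B^*(c)>(1+\kappa)q\big)\le\dfrac1{2qN\kappa h}$.*

*(b) If $\mu(q)\le c-h$, then $P\big(\hat B^*(c)<(1-\kappa)q\big)\le\dfrac4{qN}\Big(\dfrac1{\kappa^2}+\dfrac1{ch}+\dfrac{16}{\kappa h}\Big)$.*

The second lemma concerns a known level. It adapts the usual fast rates for strongly convex objectives (Bousquet and Elisseeff, 2002; Sridharan, Shalev-Shwartz, and Srebro, 2008). We use it as a tool and prove it in Appendix B.

**Lemma 2** *Fix $p\in(0,1]$.*

*(a) The minimizer $\hat v_p$ of $\hat J_p$ satisfies $E\,\mathcal E_p(\hat v_p)\le4/(pN)$.*

*(b) There is a random variable $\Omega\ge0$ with $E\Omega\le32/(p^2N)$ such that, for all $v$,*

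$$\mathcal E_p(v)\le\hat J_p(v)-\hat J_p(v_p)+\tfrac18\|v-v_p\|^2+\Omega.$$

By Lemma 2(a) and Property 2(b), a learner who knows $B^*(C)$ needs only $O(1/(\varepsilon C\delta))$ examples. The second term in (6) is the cost of not knowing it.

### 4.2 The Algorithm

Split the data into two samples of size $N$.

- **Step 1:** On the first sample, compute the value $\hat p$ of (3) with parameter $C-\delta/8$.
- **Step 2:** Set $\nu=\min\{1,(1+\gamma/2)\max\{\hat p,\varepsilon\}\}$.
- **Step 3:** On the second sample, find the minimizer $\hat v$ of $\hat J_\nu$. Return $\hat v/\|\hat v\|$, or any unit vector if $\hat v=0$.

**Proposition 3** *If $N$ is at least $K$ times the right side of (6), this learner succeeds with probability at least $9/10$.*

**Proof** Let

$$p_-=\max\{B^*(C-\delta/4),\varepsilon\},\qquad p_+=\max\{B^*(C),\varepsilon\},\qquad T=(1+\gamma)p_+.$$

We may assume $T<1$, since otherwise every output succeeds. By Property 2(a), $\mu(p_+)\ge C$, and $\mu(q)\ge C-\delta/4$ for all $q\ge p_-$. If $p_->\varepsilon$, then $\mu(p_-)=C-\delta/4$.

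Put $\kappa_0=\sqrt{C\delta}/16$, $\kappa=\kappa_0+\gamma/4$, $h=\delta/8$, and $c=C-h$. Apply Lemma 1(a) at $p_+$, and Lemma 1(b) at $p_-$ if $p_->\varepsilon$. Then apply Lemma 2(a), conditionally on the first sample, with Markov's inequality. For large $K$, with probability at least $9/10$,

$$(1-\kappa)p_-\le\max\{\hat p,\varepsilon\}\le(1+\kappa)p_+,\qquad\mathcal E_\nu(\hat v)\le C\delta/8.$$

Since $(1+\gamma/2)(1-\gamma/4)\ge1$ and $(1+\gamma/2)(1+\gamma/4)\le1+\gamma$, this gives

$$(1-\tfrac32\kappa_0)\,p_-\le\nu\le(1+\kappa_0)\,T.$$

Let $q$ be the point of $[p_-,T]$ nearest to $\nu$. By Property 2(c), $J_q-J_\nu$ is $3\kappa_0$-Lipschitz. Using Property 2(b), we obtain

$$\mathcal E_q(\hat v)\le\mathcal E_\nu(\hat v)+3\kappa_0\|\hat v-v_q\|\le\tfrac18C\delta+9\kappa_0^2+\tfrac12\mathcal E_q(\hat v).$$

Hence $\mathcal E_q(\hat v)<C\delta/2$, and

$$\mu(q)^2-2\mathcal E_q(\hat v)>C^2-\tfrac32C\delta\ge(C-\delta)^2.$$

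Property 2(b) gives $M_{\hat w}(q)>C-\delta$. By Property 1, $B_{\hat w}(C-\delta)<q\le T$. ■

This completes the proof of Theorem 1.

## 5. The EC-SVM as a Learner

In this section, we consider the hyperplane returned by the EC-SVM itself. A small change in its parameter changes its rate of convergence.

### 5.1 Suboptimality at the Target Threshold

**Theorem 2** *Assume (4) and $K\le\varepsilon N\le k/(C\delta^2)$. There is a distribution of $Z$ on four points of $\mathbb R^2$ with $B^*(C)\in[5\varepsilon/6,\varepsilon]$ for which the following holds with probability at least $1/9$. Every minimizer of (3) with parameter $C$ is nonzero, and its direction satisfies $B_{\hat w}(C-\delta)>2\varepsilon$.*

Thus the EC-SVM needs slack of order at least $(C\varepsilon N)^{-1/2}$ to succeed with $\gamma=1$. By Theorem 1, the optimal slack for that task has order $(C\varepsilon N)^{-1}$.

**Proof** Let $n=\varepsilon N$ and $h=(1+C)/(5n)$. Give mass $2\varepsilon$ to each of $z_\pm=(C+h,\pm1/2)$, mass $1/(6N)$ to $o=(-1,0)$, and the remaining mass to $f=(1,0)$.

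The direction $(1,0)$ has bPOE $(1+5n)/(6N)$ at threshold $C$. At this level, taking $o$ and equal masses of $z_\pm$ gives the point $(C,0)$ of the reduced hull. Hence $B^*(C)=(1+5n)/(6N)\in[5\varepsilon/6,\varepsilon]$.

Let $n_\pm$ be the sample counts of $z_\pm$. Consider the event that $o$ occurs exactly once and

$$3.5n\le n_++n_-\le4.5n,\qquad|n_+-n_-|\ge k_1\sqrt n.$$

The point $o$ occurs exactly once with probability at least $5/36$. Given $n_++n_-=j$, the difference is a sum of $j$ random signs, whose atoms have mass $O(j^{-1/2})$. Together with Chebyshev's inequality, this shows that the displayed conditions fail with probability at most $1/36$, for a small absolute constant $k_1$ and large $K$. The event thus has probability at least $1/9$. Assume that it occurs.

The first coordinate of the sample mean exceeds $C$, and $0\in\hat R_{2/N}$. Therefore $\hat p=\hat B^*(C)$ lies in $(0,1)$, and zero is not a minimizer. By Properties 1 and 2(a), the direction of any minimizer is $\hat w=\hat v_{\hat p}/C$. Write $\hat w=(\cos\theta,\sin\theta)$. There are weights $\beta_i\in[0,1]$ with sum $S=\hat pN$ such that

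$$\sum_i\beta_iZ_i=CS(\cos\theta,\sin\theta).\tag{8}$$

These weights attain the minimum in (1). So if an example has positive weight, all examples of strictly smaller margin have weight one.

Suppose that $B_{\hat w}(C-\delta)\le2\varepsilon$. By Property 1, $f$ has margin above $C-\delta$, so $o$ has negative margin. By the same property, both $z_\pm$ then have margin above $C-\delta$. This forces

$$|\sin\theta|<2(\delta+h)\le0.3.\tag{9}$$

In particular, the margins of $z_\pm$ lie strictly between those of $o$ and $f$. The first coordinate in (8) is positive, so some example other than $o$ has positive weight, and $o$ has weight one. There are two cases.

*No copy of $f$ has positive weight.* Then $S-1\le4.5n$, and the first coordinate of (8) gives

$$CS(1-\cos\theta)=1+C-(S-1)h\ge\tfrac1{10}.$$

Hence $\sin^2\theta\ge1-\cos\theta\ge1/(50Cn)$.

*The copies of $f$ have total weight $W>0$.* Then every copy of $z_\pm$ has weight one. The first coordinate of (8) gives $W(1-C)\le1+C$, so $S\le4.5n+3\le5n$. The second coordinate gives

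$$|\sin\theta|=\frac{|n_+-n_-|}{2CS}\ge\frac{k_1}{10C\sqrt n}.$$

In both cases, $|\sin\theta|\ge k_2/\sqrt{Cn}$ for an absolute constant $k_2>0$. But $\delta\le\sqrt{k/(Cn)}$ and $h\le1/\sqrt{KCn}$. This contradicts (9) for small $k$ and large $K$. ■

### 5.2 Lowering the Threshold

**Theorem 3** *Let $C$ and $\delta$ satisfy (4). Suppose that $p=B^*(C)\in(0,1/2]$ and*

$$N\ge K\left(\frac1{p\,C^{1/2}\delta^{3/2}}+\frac1{p^2C\delta}\right).$$

*With probability at least $9/10$, every minimizer of (3) with parameter $C-\delta/8$ is nonzero, and its direction satisfies $B_{\hat w}(C-\delta)\le B^*(C)$.*

For $\delta\le Cp^2$ the first term dominates. For small $\delta$, the bound therefore matches Proposition 1 with $\gamma=0$ on distributions with $B^*(C)\in[\varepsilon,2\varepsilon]$.

**Proof** Put $h=\delta/8$, $c=C-h$, and $\kappa=\sqrt{C\delta}/16$. We have $\mu(p)=C$. By Lemmas 1 and 2(b), with probability at least $9/10$,

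$$\hat B^*(c)\le(1+\kappa)p,\qquad\hat B^*(C+h)\ge(1-\kappa)p,\qquad\Omega\le C\delta/16.$$

The optimal value is then below one, so zero is not a minimizer. Let $q=\max\{\hat B^*(c),(1-\kappa)p\}$. Then

$$|q-p|\le\kappa p,\qquad \hat M_{\hat w}(q)\ge c,\qquad \hat\mu(q)\le C+h.$$

For $v=c\hat w$, it follows that

$$\hat J_q(v)-\hat J_q(v_p)\le\tfrac12(C+h)^2-\tfrac12c^2=\tfrac14C\delta.$$

Write $D=\|v-v_p\|$. Lemma 2(b) and Property 2 give

$$\mathcal E_p(v)\le\tfrac14C\delta+2\kappa D+\tfrac18D^2+\Omega\le\tfrac14C\delta+8\kappa^2+\tfrac12\mathcal E_p(v)+\Omega.$$

Thus $\mathcal E_p(v)\le\frac{11}{16}C\delta$, and $\mu(p)^2-2\mathcal E_p(v)>(C-\delta)^2$. Properties 2(b) and 1 complete the proof. ■

If the infimum in (3) is not attained, then $\hat p=\hat B^*(c)>0$, and the same proof applies to the direction of $\hat v_{\hat p}$.

## 6. Intercepts and the Non-Convex Case

The bPOE bounds of Norton et al. (2017) exclude intercepts and negative $C$. In this section, we show that each of these extensions changes the optimal rate.

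With an intercept, the margin is $\langle w,Z\rangle+yb$. We then define $B^*$ over $\|w\|=1$ and $|b|\le1$, which are the hyperplanes that meet the unit ball. The learner may return any $b$.

**Theorem 4** *Let $\gamma=0$ and $0<\varepsilon\le1/16$.*

*(a) With an intercept, $0<C\le1/4$, and $0<\delta\le1/80$, we have $N^*\ge k/(\varepsilon\delta^2)$.*

*(b) Without an intercept, for $-1/4\le C<0$ and $0<\delta\le|C|/2$, we have $N^*\ge|C|/(8\varepsilon\delta^2)$.*

*Both lower bounds hold in dimension one. In both settings, $N^*\le K/(\varepsilon^2\delta^2)$.*

**Proof** (a) Put $\Delta=10\delta$. Define two distributions $P_\pm$ of $(y,Z)$ as follows. The point $(-1,1/2)$ has mass $1/2$, and $(1,1)$ has mass $1/2-\varepsilon$. The set $A=\{(1,-1),(1,1/2)\}$ has mass $\varepsilon$, and the conditional mean of $Z$ on $A$ is $2C-1/2\pm2\Delta$. The conditional probabilities on $A$ lie in $[1/6,5/6]$ and differ by $8\Delta/3$. Hence $\chi^2(P_+\|P_-)=O(\varepsilon\delta^2)$.

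Let $q\in[\varepsilon,1/2]$. For $w=-1$, taking equal masses of the two points outside $A$ gives $M(q)\le-3/4$ for every $b$. For $w=1$, taking $A$ and mass $q-\varepsilon$ of the negative class gives

$$q\,(M(q)-C)\le\pm2\varepsilon\Delta+(q-2\varepsilon)(\tfrac12-C-b).\tag{10}$$

Equality holds for $b\in[-1/4,0]$, since these are then the smallest margins. Choosing $b=0$ under $P_+$ and $b=-1/4$ under $P_-$ shows that $B^*(C)\le q_\pm$, where

$$q_+=2\varepsilon\Big(1-\frac\Delta{1/2-C}\Big),\qquad q_-=2\varepsilon\Big(1+\frac\Delta{3/4-C}\Big).$$

Here $\varepsilon\le q_+\le2\varepsilon\le q_-\le5\varepsilon/2$. Success under $P_\pm$ requires $M(q_\pm)\ge C-\delta$, and hence $w=1$. By (10), it also requires, respectively,

$$\frac{2\varepsilon\Delta\,b}{1/2-C}\ge-\delta q_+\qquad\text{and}\qquad\frac{2\varepsilon\Delta\,(b+1/4)}{3/4-C}\le\delta q_-.$$

The first condition gives $b\ge-1/20$, and the second gives $b<-3/20$. No output satisfies both, so (7) applies.

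(b) Give $Z=-1$ and $Z=1$ the masses $\varepsilon|C|$ and $\varepsilon(|C|+2\delta)$, in either order. Put the remaining mass at zero. One sign of $w$ attains $B^*(C)=\varepsilon$. The other has

$$B_w(C-\delta)=\varepsilon\,\frac{|C|+2\delta}{|C|+\delta}>\varepsilon.$$

The two distributions require opposite signs and have $\chi^2\le8\varepsilon\delta^2/|C|$, so (7) applies again.

For the upper bound, all margins lie in $[-2,2]$. Symmetrization and contraction give

$$E\sup_{\|w\|=1,\,|b|\le1,\,|r|\le2}\big|(P-P_N)[r-\langle w,Z\rangle-yb]^+\big|=O(N^{-1/2}).$$

Take $N\ge K/(\varepsilon^2\delta^2)$. By (1), with probability at least $9/10$, we have $|\hat M(q)-M(q)|\le\delta/4$ for all classifiers in the class and all $q\ge\varepsilon$.

Let the learner find the least $q\ge\varepsilon$ at which some classifier has $\hat M(q)\ge C-\delta/2$, and return that classifier. If there is no such $q$, its output is arbitrary. We may assume $p=\max\{B^*(C),\varepsilon\}<1$. By equicontinuity in the level, the supremum of $M(p)$ over the class is at least $C$, so $q\le p$. The output has $M(p)\ge M(q)\ge C-3\delta/4$, and it succeeds by Property 1. ■

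## 7. Conclusion

We have determined the sample complexity of bPOE minimization for Euclidean linear classifiers without intercept, over the parameter range (4). Matching the optimal probability takes slack of order $N^{-2/3}$. This is less than the $N^{-1/2}$ given by uniform convergence, and more than the $1/N$ that suffices when the optimal level is known. The EC-SVM at the target threshold misses this rate, and a slightly lowered threshold attains it under the conditions of Theorem 3. With an intercept or a negative threshold, no learner improves on $N^{-1/2}$. In those two settings we have not determined the exact dependence on $\varepsilon$, and we have not treated other norms.

## Appendix A. Proof of Lemma 1

Both parts use the gap $g$ between a quantile and the tail mean. This gap bounds the variance of the tail, and it also gives the rate at which the tail mean grows with the level. The two effects cancel.

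**Proof** (a) We may assume $q'=(1+\kappa)q<1$. Let $w=v_q/\mu(q)$ and $m=\langle w,Z\rangle$. Let $r$ be a $q$-quantile of $m$, and put $g=r-\mu(q)\ge0$. The variable $U=[r-m]^+$ lies in $[0,2]$ and has mean $qg$, so its variance is at most $2qg$.

If $\hat B^*(c)>q'$, then $\hat M_w(q')\le c$. By (1),

$$P_NU\ge q'(r-c)\ge q'(g+h)\ge qg+q(\kappa g+h).$$

By Chebyshev's inequality, this has probability at most

$$\frac{2g}{qN(\kappa g+h)^2}\le\frac1{2qN\kappa h}.$$

(b) Let $q'=(1-\kappa/2)q$, $v=v_{q'}$, $\mu'=\|v\|$, and $a=c-\mu'\ge h$. Choose $0\le\varphi\le1$ with $E\varphi=q'$ and $E\varphi Z=q'v$. Put

$$s=P_N\varphi,\qquad\xi=P_N[\varphi\cdot(Z-v)].$$

Then $\operatorname{Var}s\le q/N$, $E\xi=0$, and $E\|\xi\|^2\le q/N$. Suppose that

$$s\ge(1-\kappa)q,\qquad\|\xi\|^2\le chq^2/4,\qquad\langle v,\xi\rangle\le a\mu'q/4.\tag{11}$$

Then $s\ge q/2$, and the point $v+\xi/s$ of $\hat R_s$ has squared norm at most $\mu'^2+a\mu'+ac=c^2$. Hence $\hat B^*(c)\ge s\ge(1-\kappa)q$.

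The first two conditions in (11) fail with probabilities at most $4/(qN\kappa^2)$ and $4/(qNch)$. The third is trivial if $v=0$. Otherwise, let $w=v/\mu'$ and $m=\langle w,Z\rangle$. Let $r$ be a $q'$-quantile of $m$, and put $g=r-\mu'$. Since

$$qc\ge qM_w(q)\ge q'\mu'+(q-q')r=q\mu'+\kappa qg/2,$$

we have $g\le2a/\kappa$.

The function $\varphi$ attains the minimum in (1) for $M_w(q')$. So under the probability measure $\varphi P/q'$, the margin $m$ lies in $[-1,r]$ and has mean $\mu'$. Its variance under that measure is at most $(r-\mu')(\mu'+1)\le2g$. Therefore

$$\operatorname{Var}\langle w,\xi\rangle\le\frac{2gq}N\le\frac{4aq}{\kappa N}.$$

By Chebyshev's inequality, the third condition fails with probability at most $64/(qN\kappa a)\le64/(qN\kappa h)$. ■

## Appendix B. Proof of Lemma 2

Let $G(v,r)=r-E[r-\langle v,Z\rangle]^+/p$, and fix a $p$-quantile $r_0$ of $\langle v_p,Z\rangle$. By (1), $G(v,r)\le M_v(p)$, with equality at $(v_p,r_0)$.

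### B.1 A Regularized Quantile

For $\beta>0$, let $r(v)$ maximize $\hat G(v,r)-\beta(r-r_0)^2/2$. Write $t=r(v)-r_0$ and $D=\|v-v_p\|$. We claim that

$$\hat M_v(p)-\hat M_{v_p}(p)\le\hat G(v,r(v))-\hat G(v_p,r_0)+\beta|t|D-\beta t^2.\tag{12}$$

The optimality condition says that $s=p(1-\beta t)$ lies in $[0,1]$ and that $r(v)$ is an empirical $s$-quantile of $\langle v,Z\rangle$. Let $\hat L_v(s)$ be the integral of the empirical quantile function over $[0,s]$. By (1) at level $s$, or directly if $s=0$,

$$\hat G(v,r(v))=\beta t\,r(v)+\hat L_v(s)/p,\qquad\hat G(v_p,r_0)\le\beta t\,r_0+\hat L_{v_p}(s)/p.$$

The function $\hat L_v-\hat L_{v_p}$ is $D$-Lipschitz, and $|s-p|=p\beta|t|$. Subtracting proves (12).

### B.2 Part (a)

**Proof** Take $\beta=2$, $\hat v=\hat v_p$, and $\hat r=r(\hat v)$. We have $2|t|D-2t^2\le D^2/2$, and Property 2(b) gives $\hat J_p(\hat v)+D^2/2\le\hat J_p(v_p)$. With (12), these yield

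$$\tfrac12\|\hat v\|^2-\hat G(\hat v,\hat r)\le\tfrac12\|v_p\|^2-\hat G(v_p,r_0).\tag{13}$$

The right side has expectation $J_p(v_p)$.

Put $n=pN$. Replace $Z_i$ by an independent copy, and call the resulting pair $(\hat v',\hat r')$. For integer $n$, the quantity $n\hat M_v(p)$ is the sum of two terms:

- the sum of the $n-1$ smallest margins of the other examples;
- the minimum of $\langle v,Z_i\rangle$ and the $n$-th smallest margin of the other examples, the latter read as $+\infty$ if $n=N$.

Only the second term depends on $Z_i$, and it is 1-Lipschitz in $v$. For other $n$, the quantity $n\hat M_v(p)$ is the linear interpolation of these expressions, with value zero at $n=0$. The replacement thus changes $\hat J_p$ by a $(2/n)$-Lipschitz function. Strong convexity gives $\|\hat v-\hat v'\|\le2/n$.

The number $\hat r$ is the point where the strictly increasing function

$$F(r)=P_N(\langle\hat v,Z\rangle\le r)/p+2(r-r_0)$$

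crosses one. Let $F'$ be the corresponding function after the replacement. All retained margins move by at most $2/n$, so $F'(r+2/n)\ge F(r)-1/n+4/n$. The same holds with $F$ and $F'$ exchanged. Hence $|\hat r-\hat r'|\le2/n$, and

$$[\hat r'-4/n-\langle\hat v',Z_i\rangle]^+\le[\hat r-\langle\hat v,Z_i\rangle]^+.$$

The example $Z_i$ is independent of $(\hat v',\hat r')$. Taking expectations and averaging over $i$ gives

$$E\,M_{\hat v}(p)\ge E\,G(\hat v,\hat r-4/n)\ge E\,\hat G(\hat v,\hat r)-4/n.$$

Together with (13), this proves (a). ■

### B.3 Part (b)

We use an offset Rademacher bound, as in Liang, Rakhlin, and Sridharan (2015). It relies on the following contraction principle (Meir and Zhang, 2003). If $|f_i(\theta)-f_i(\theta')|\le|g_i(\theta)-g_i(\theta')|$ for all $i,\theta,\theta'$, then for any function $A$ and independent uniform signs $\sigma_i$,

$$E\sup_\theta\Big\{A(\theta)+\sum_i\sigma_if_i(\theta)\Big\}\le E\sup_\theta\Big\{A(\theta)+\sum_i\sigma_ig_i(\theta)\Big\}.$$

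**Proof** Define

$$\Omega=\sup_{u,t}\Big\{(\hat G-G)(v_p+u,r_0+t)-(\hat G-G)(v_p,r_0)-\frac{\|u\|^2+t^2}{16}\Big\}\ge0.$$

Symmetrization and contraction give

$$E\Omega\le E\sup_{u,t}\Big\{\frac2{pN}\sum_i\sigma_i(t-\langle u,Z_i\rangle)-\frac{\|u\|^2+t^2}{16}\Big\}=\frac{16}{p^2N^2}E\Big\|\sum_i\sigma_i(1,-Z_i)\Big\|^2\le\frac{32}{p^2N}.$$

Apply (12) with $\beta=1/8$, and use $G(v,r(v))-G(v_p,r_0)\le M_v(p)-M_{v_p}(p)$. We obtain

$$(\hat M_v-M_v)(p)-(\hat M_{v_p}-M_{v_p})(p)\le\Omega+\frac{D^2+t^2}{16}+\frac{|t|D-t^2}8\le\Omega+\frac{D^2}8.$$

The left side equals $\mathcal E_p(v)-\hat J_p(v)+\hat J_p(v_p)$, which proves (b). ■

## References

R. Bhattacharjee, S. Jha, and K. Chaudhuri. Sample complexity of robust linear classification on separated data. In *ICML*, 2021.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

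D. Crisp and C. Burges. A geometric interpretation of ν-SVM classifiers. In *Advances in Neural Information Processing Systems 12*, 2000.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.

S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *ALT*, 2021.

L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

J. Lee, S. Park, and J. Shin. Learning bounds for risk-sensitive learning. arXiv:2006.08138, 2020.

D. Levy, Y. Carmon, J. Duchi, and A. Sidford. Large-scale methods for distributionally robust optimization. arXiv:2010.05893, 2020.

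T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

A. Mafusalov, A. Shapiro, and S. Uryasev. Estimation and asymptotics for buffered probability of exceedance. *European Journal of Operational Research*, 270:826–836, 2018.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

M. Norton, A. Mafusalov, and S. Uryasev. Soft margin support vector classification as buffered probability minimization. *Journal of Machine Learning Research*, 18:1–43, 2017.

R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26:1443–1471, 2002.

B. Schölkopf, A. Smola, R. Williamson, and P. Bartlett. New support vector algorithms. *Neural Computation*, 12:1207–1245, 2000.

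T. Soma and Y. Yoshida. Statistical learning with conditional value at risk. arXiv:2002.05826, 2020.

K. Sridharan, S. Shalev-Shwartz, and N. Srebro. Fast rates for regularized objectives. In *Advances in Neural Information Processing Systems 21*, 2008.

A. Takeda and M. Sugiyama. ν-support vector machine as conditional value-at-risk minimization. In *ICML*, 2008.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.
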